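\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\cc}{\mathbb{C}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\zz}{\mathbb{Z}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Factorization into products of linear forms\\ with few black box calls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of evaluations needed to factor a polynomial of degree $d$ in $n$ variables into linear forms. For independent forms the algorithm of Koiran and Ressayre makes $O(dn^3)$ black box calls, and a method from elimination theory makes $O(dn)$.

Our main algorithm applies to any product of complex linear forms in $n\geq 3$ variables, given its degree, a bound $k$ on the number of distinct factors and a lower bound $2^{-B}$ on their separation. It is randomized and makes $k(n-1)+1$ calls. From these values it computes the exponents and any number $N$ of bits of the forms, in time polynomial in $n,k,\log d,B$ and $N$. We show that fewer calls cannot determine the factorization. For the orbit of a monomial the count is $n^2-n+1$, the dimension of the orbit. For integer polynomials with a known bound on the coefficients, one more call suffices to decide membership in such an orbit and to factor exactly, in time polynomial in $n$, $d$ and the bit size.

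A second randomized algorithm treats independent forms exactly, over any algebraically closed field of characteristic~0 with univariate root finding. It makes $O(d+dn/\log(2d/n))$ calls.
\end{abstract}

\section{Introduction}

Let $f(x_1,\ldots,x_n)$ be a nonzero homogeneous polynomial of known degree $d$, available through a black box. We look for a factorization
\begin{equation}\label{problem}
f(x)=\lambda\, l_1(x)^{\alpha_1}\cdots l_r(x)^{\alpha_r},
\end{equation}
where the linear forms $l_i$ are pairwise non-proportional and $\alpha_i\geq1$. The main result of Koiran and Ressayre~\cite{KR} is a randomized algorithm which decides whether such a factorization exists with $r=n$ independent forms, and then finds it. It makes $O(dn^3)$ calls to the black box and runs in time polynomial in $n$ and $d$.

Our main contribution is an algorithm over $\cc$ which needs no linear independence, runs in time polynomial in $\log d$, and makes the smallest possible number of calls. Write $\|\cdot\|$ for the maximum norm, and define the \emph{separation} of a product~(\ref{problem}) by
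$$\sep(f)=\min_{i\neq j}\ \min_{c\in\cc}\ \frac{\|l_i-c\,l_j\|}{\|l_i\|},$$
with $\sep(f)=1$ if $r=1$. Suppose that $n\geq3$, and that $f$ is promised to be of the form~(\ref{problem}) with $r\leq k$ and $\sep(f)\geq2^{-B}$, where $k$ and $B$ are given. The algorithm makes
$$k(n-1)+1$$
non-adaptive calls. With high probability, the answers yield the exponents and $N$ bits of the forms, for every $N$, in time polynomial in $n,k,\log d,B$ and $N$ (Theorem~\ref{main}). No algorithm can determine $f$ from fewer calls, even with adaptivity, randomness and unlimited computation (Theorem~\ref{lower}). If the number $k$ of distinct factors is known exactly but no bound on the separation is available, $kn$ calls suffice (Theorem~\ref{nosep}).

\subsection{Connection with invariant theory}

The products of powers of $n$ independent forms make up the orbits under $GL_n$ of the monomials $x_1^{\alpha_1}\cdots x_n^{\alpha_n}$. The stabilizer of such a monomial has dimension $n-1$~\cite{KR}, so its orbit has dimension $n^2-n+1$. Our algorithm therefore makes one call per dimension of the orbit, whatever the exponents, although it is not told which orbit contains $f$. Since the forms may be dependent, it also applies to the closures of these orbits. Invariant theory explains the number of calls, but the algorithm itself computes no Lie algebra.

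\subsection{Comparison with previous factorization algorithms}

Besides their main algorithm, Koiran and Ressayre give two algorithms for arbitrary products of linear forms, with $O(d^2n)$ and $O(dn+k^2n)$ calls. They remove the factor $d$ from their main algorithm when $f$ is given by a circuit, but not in the black box model. The general algorithm of Kaltofen and Trager~\cite{KT} interpolates dense bivariate restrictions of $f$. Koiran and Skomra~\cite{KS} derandomized the main algorithm of~\cite{KR} for products of independent rational forms, again in time polynomial in $d$. Recently Huang, Liu, Xiang and Ye~\cite{HLXY} characterized products of independent forms by an algebra attached to the Hessian of $\log f$.

The smallest count that we know for an earlier polynomial time method comes from work on the $U$-resultant by Canny~\cite{Canny} and Rojas~\cite{Rojas}. One restricts $f$ to $O(n)$ lines and matches the roots of the restrictions. This takes $O(dn)$ calls.

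Several ingredients of our main algorithm are classical. Delves and Lyness~\cite{DL} obtain the power sums of the zeros of a function from its logarithmic derivative. Prony's method recovers the distinct zeros and their multiplicities from these sums, see~\cite{KSV}. Our sampling pattern is inspired by that of Cuyt and Lee~\cite{CL}, who recover a sum of $k$ exponentials in $n$ variables from $2k$ samples on a line and $k$ samples for each further direction.

Two points are specific to our problem. First, the values of $\log f$ give the power sums only approximately, and we must remove this error without new calls. Second, Prony's method needs about $2k$ values on a line, whereas the optimal count allows only $k+1$. We therefore use $k$ of the calls twice. They are made so close to the line that their leading digits can stand in for values on it, and their later digits reveal a new coordinate of the forms.

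\subsection{On the choice of fields}

We work in three settings, with different guarantees.
\begin{itemize}
\item[(i)] Over $\cc$ the black box is called at rational points and returns exact values. Our algorithms are Turing machines which read finitely many bits of ratios $f(x)/f(a)$, all close to~1. Running times count bit operations, including this reading. The output is numerical, and $f$ is promised to be a product of linear forms.

\item[(ii)] Over $\qq$ the output is exact and the promise can be dropped. For $n\geq3$ and integer coefficients of known bit size $\tau$, the decision and factorization problem of~\cite{KR} is solved with $n^2-n+2$ calls, in time polynomial in $n$, $d$ and $\tau$ (Theorem~\ref{rational}). We claim no lower bound over $\qq$, where one answer can encode many coefficients.

\item[(iii)] Over an algebraically closed field of characteristic 0 we allow arithmetic operations, equality tests and univariate root finding, at unit cost. We solve the problem of~\cite{KR} exactly, in polynomial time, with $O(d+dn/\log(2d/n))$ calls (Theorem~\ref{exact}). This is $o(dn)$ when $n$ and $d/n$ tend to infinity. Unlike in the main algorithm of~\cite{KR}, the calls need not be at integer points. We do not know whether $O(d+n^2)$ calls suffice in polynomial time in this setting.
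\end{itemize}

\subsection{Organization of the paper}

Section~\ref{background} collects estimates on interpolation and on Prony's method. The lower bound is proved in Section~\ref{dimension}. Section~\ref{factorization} contains the main algorithm and its two variants, for unknown separation and for rational inputs. Section~\ref{differences}, which can be read independently, deals with setting~(iii).

\section{Background}\label{background}

We use the Schwartz--Zippel lemma: a nonzero polynomial of degree $d$ vanishes at a uniformly random point of $S^n$ with probability at most $d/|S|$. Matrices carry the norm induced by the maximum norm. The constants hidden in $O(\cdot)$ are absolute. In this section $\Lambda$ is an integer with $\Lambda\geq\max(2k,d)$.

\subsection{Background on interpolation}

The entries of an inverse Vandermonde matrix are the coefficients of the Lagrange polynomials. This gives the following bound.

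\begin{lemma}\label{vandermonde}
If $m$ complex numbers have modulus at most $R$ and mutual distances at least $\sigma$, the entries of the inverse of their Vandermonde matrix have modulus at most $((1+R)/\sigma)^{m-1}$.
\end{lemma}

Let $0<\eta\leq1/(8k)$ and $t_j=j\eta$. For $m\leq2k$ we define a linear map $E_m:\cc^m\to\cc^m$ as follows: $E_m(y)=(c_1,\ldots,c_m)$, where $\sum_{\nu=1}^mc_\nu t^\nu/\nu$ takes the value $y_j$ at $t_j$ for $1\leq j\leq m$. We also set
$$\varphi(w)=-\log(1-w)=\sum_{\nu\geq1}w^\nu/\nu .$$

\begin{lemma}\label{interp}
We have $\|E_m\|\leq\Lambda^{O(k)}\eta^{-m}$. Moreover
$$E_m\big(\varphi(t_1w),\ldots,\varphi(t_mw)\big)=\big(w^\nu+\rho_\nu(w)\big)_{1\leq\nu\leq m},$$
where $|\rho_\nu(w)|$ and $|\rho_\nu'(w)|$ are at most $\Lambda^{O(k)}\eta$ for $|w|\leq3/2$.
\end{lemma}
\begin{proof}
For the first claim, substitute $t=\eta T$ and apply Lemma~\ref{vandermonde} to the nodes $0,1,\ldots,m$. If the series $\varphi(t_jw)$ are truncated after the term of degree $m$, their image under $E_m$ is exactly $(w^\nu)_\nu$. For $|w|\leq2$ each remainder has modulus at most $2(4k\eta)^{m+1}$. Hence $|\rho_\nu|\leq\Lambda^{O(k)}\eta$ on this disc, and Cauchy's estimate gives the bound on $\rho'_\nu$.
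\end{proof}

\subsection{Prony's method}

Let $z_1,\ldots,z_r$ be points of the closed unit disc, with $r\leq k$ and mutual distances at least $1/\Lambda$. Let $\alpha_1,\ldots,\alpha_r$ be positive integers of sum $d$. We consider the power sums $p_\nu=\sum_i\alpha_iz_i^\nu$ and the Hankel matrices $H_m=(p_{i+j})_{0\leq i,j<m}$. The factorization of $H_m$ through a Vandermonde matrix shows that $\det H_m=0$ for $m>r$ and that
\begin{equation}\label{hankel}
\det H_r=\prod_i\alpha_i\prod_{i<j}(z_i-z_j)^2 .
\end{equation}

\begin{lemma}\label{prony}
There is an absolute constant $C$ with the following property. From $k$, $\Lambda$ and approximations of $p_0,\ldots,p_{2k-1}$ within $\epsilon\leq\Lambda^{-2Ck^2}$, one can compute $r$, the $\alpha_i$, and numbers $\hat z_i$ such that $|\hat z_i-z_i|\leq\Lambda^{Ck^2}\epsilon$. The running time is polynomial in $\log(1/\epsilon)$.
\end{lemma}
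\begin{proof}
Since $|p_\nu|\leq\Lambda$, we obtain each $\det H_m$ with $m\leq k$ within $\Lambda^{O(k)}\epsilon$. By~(\ref{hankel}), $|\det H_r|\geq\Lambda^{-k^2}$. Thus $r$ is the largest $m\leq k$ for which the computed determinant has modulus above $\Lambda^{-k^2}/2$.

The coefficients of $q(T)=\prod_i(T-z_i)=T^r+\sum_{j<r}q_jT^j$ solve the system $H_r(q_0,\ldots,q_{r-1})^T=-(p_r,\ldots,p_{2r-1})^T$. Cramer's rule gives a monic polynomial $\hat q$ whose coefficients are within $\epsilon'=\Lambda^{O(k^2)}\epsilon$ of those of $q$. Let $\delta=(4\Lambda)^r\epsilon'$, which is at most $1/(4\Lambda)$ if $C$ is large. On the circle $|T-z_i|=\delta$ we have
$$|q(T)|\geq\delta(2\Lambda)^{1-r}>2^r\epsilon'\geq|q(T)-\hat q(T)|.$$
By Rouch\'e's theorem $\hat q$ has exactly one root within $\delta$ of each $z_i$. These roots can be approximated within $\delta$ in polynomial time~\cite{Pan}, which gives the $\hat z_i$.

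Finally we solve the Vandermonde system with nodes $\hat z_i$ whose right-hand sides are the approximations of $p_0,\ldots,p_{r-1}$. By Lemma~\ref{vandermonde} its solution is within $\Lambda^{O(k^2)}\epsilon<1/2$ of $(\alpha_i)$, and we round it.
\end{proof}

\subsection{Fixed point iterations}\label{fixed}

Let $\Phi$ be holomorphic near the ball $\|w-w^*\|\leq\delta$, with $\Phi(w^*)=w^*$ and $\|\Phi'\|\leq1/2$ on the ball. Iterate $\Phi$ from any point of the ball, with an error at most $\epsilon\leq\delta/2$ at each step. The iterates stay in the ball, and the $j$-th one is within $2^{-j}\delta+2\epsilon$ of $w^*$. Hence $N$ bits of $w^*$ can be computed in polynomial time whenever $\Phi$ can be evaluated to a prescribed precision in polynomial time.

\section{The dimension of the orbit as a lower bound}\label{dimension}

Fix a product $f_0$ of the form~(\ref{problem}) over $\cc$, with exactly $k$ distinct factors. In each form we fix one nonzero coefficient to 1. We let $\lambda$ and the other coefficients vary, keeping the exponents. This defines a family $(f_w)$, where $w$ ranges over a small open ball $U\subseteq\cc^{k(n-1)+1}$. By unique factorization, the map $w\mapsto f_w$ is injective if $U$ is small enough.

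If $\sep(f_0)>2^{-B}$ we can shrink $U$ so that every $f_w$ satisfies the same inequality. If $f_0$ is a monomial involving all the variables, we can also assume that every $f_w$ lies in its orbit.

In this section an algorithm chooses each point, and its final output, as an arbitrary Borel function of a random seed and of the previous answers. This includes algorithms which compute converging approximations from a fixed set of answers: we regard the limit as their output.

\begin{theorem}\label{lower}
Consider an algorithm which makes at most $k(n-1)$ calls. For almost every $w\in U$, the probability that it outputs $f_w$ on input $f_w$ is zero.
\end{theorem}
\begin{proof}
By Fubini's theorem we may fix the seed. We prove the following claim by induction on $m$. If a deterministic algorithm makes $m$ calls and $Y\subseteq U$ is a complex submanifold of dimension greater than $m$, then the Borel set $G$ of parameters on which it is correct meets $Y$ in a null subset of $Y$. The theorem is the case $Y=U$.

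If $m=0$ the output is constant, so $G$ contains at most one point. Let $m\geq1$. We may assume that $Y$ is connected. Let $x$ be the first point queried, and consider the holomorphic function $F(w)=f_w(x)$ on $Y$.

If $F$ is constant, the first call can be omitted on $Y$ and the induction hypothesis applies. Otherwise the critical points of $F$ form a null set, and near any other point $F$ is one of the coordinates of a chart of $Y$. In such a chart each fiber of $F$ is a submanifold of dimension greater than $m-1$ on which the first answer is constant. By induction $G$ is null in each fiber, and by Fubini's theorem it is null in the chart. Countably many charts suffice.
\end{proof}

\section{Factorization into products of arbitrary forms}\label{factorization}

\subsection{A random line}

Let $f$ be of the form~(\ref{problem}) over $\cc$, with $r\leq k$ and $n\geq2$. Set
$$M=20k^2,\qquad\Lambda_0=4n^2M^2d.$$
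Draw $a$ and $b'$ independently and uniformly from $\{1,\ldots,M\}^n$, and let $b=b'/(2nM)$. When $f(a)\neq0$ we normalize the forms by $l_i(a)=1$, so that $\lambda=f(a)$. Writing $e_1,\ldots,e_n$ for the canonical basis, we set
$$z_i=l_i(b),\qquad u_{is}=l_i(e_s).$$

\begin{lemma}\label{good}
With probability at least $9/10$ we have $a_1b_2\neq a_2b_1$, $f(a)\neq0$, and for all $i\neq j$
$$\|l_i\|\leq2,\qquad|z_i|\leq1,\qquad|z_i-z_j|\geq\frac{\sep(f)}{4n^2M^2}.$$
\end{lemma}
\begin{proof}
Let $l$ be a nonzero linear form and $x$ a uniform point of $\{1,\ldots,M\}^n$. Fix all coordinates of $x$ except one at which $l$ has a coefficient of largest modulus. The $M$ possible values of $l(x)$ have mutual distances at least $\|l\|$. Hence $|l(x)|<\|l\|/2$ with probability at most $1/M$.

We apply this to the forms $l_i$ at $a$ and then, after normalization, to the forms $l_i-l_j$ at $b'$. Also, $a_1b_2=a_2b_1$ has probability at most $1/M$. The total probability of failure is at most $(k+\binom k2+1)/M\leq1/10$.

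Outside these events $\|l_i\|\leq2$, so $|z_i|\leq1$. From $l_i(a)=1$ we get $\|l_i\|\geq1/(nM)$. Therefore $\|l_i-l_j\|\geq\sep(f)/(nM)$, and $|z_i-z_j|\geq\|l_i-l_j\|/(4nM)$.
\end{proof}

We call the pair $(a,b)$ \emph{good} if the conclusions of the lemma hold. An integer $\Lambda\geq\Lambda_0$ is \emph{admissible} if $|z_i-z_j|\geq1/\Lambda$ for all $i\neq j$. If the pair is good and $\sep(f)\geq2^{-B}$, then $2^B\Lambda_0$ is admissible.

Assume from now on that $(a,b)$ is good. Let $0<\theta\leq\eta\leq1/\Lambda_0$ be rational, and $t_j=j\eta$. For $j\leq2k$ and $s\geq3$ we have
\begin{align}
y_j&:=-\log\frac{f(a-t_jb)}{f(a)}=\sum_i\alpha_i\varphi(t_jz_i),\label{on}\\
y_{js}&:=-\log\frac{f(a-t_jb-\theta e_s)}{f(a)}=\sum_i\alpha_i\varphi(t_jz_i+\theta u_{is}).\label{off}
\end{align}
These are principal logarithms, because the right-hand sides have modulus at most $12kd\eta<1$.

\subsection{Leaving the line}

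Once the $\alpha_i$ and the $z_i$ are known, each further coordinate of the forms can be recovered from $r$ values.

\begin{lemma}\label{shift}
There is an absolute constant $C'$ with the following property. Let $\Lambda$ be admissible and $\theta\leq\eta^k\Lambda^{-C'k}$. Given the $\alpha_i$, and access to the digits of the $z_i$ and of $y_{k+1,s},\ldots,y_{k+r,s}$, one can compute $u_{1s},\ldots,u_{rs}$ within $2^{-N}$ in time polynomial in $N$ and in the bit sizes of $\eta$ and $\theta$.
\end{lemma}
\begin{proof}
Let $A=\big(1/(1-t_jz_i)\big)$, with rows $k<j\leq k+r$ and columns $i\leq r$. We first bound $A^{-1}$. For $w\in\cc^r$, the polynomial
$$P(t)=\sum_iw_i\prod_{m\neq i}(1-tz_m)$$
has degree less than $r$, and $|P(t_j)|\leq2^r\|Aw\|$ at our $r$ nodes. By Lemma~\ref{vandermonde}, applied to the integers $t_j/\eta$, its coefficients are at most $\Lambda^{O(k)}\eta^{-k}\|Aw\|$ in modulus. The reversed polynomial $T^{r-1}P(1/T)$ takes the value $w_i\prod_{m\neq i}(z_i-z_m)$ at $z_i$. Hence $A$ is invertible and $\|A^{-1}\|\leq\Lambda^{O(k)}\eta^{-k}$.

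Now define
$$F(w)=\Big(\sum_i\alpha_i\varphi(t_jz_i+\theta w_i)\Big)_{k<j\leq k+r},\qquad J=\theta A\diag(\alpha_1,\ldots,\alpha_r).$$
The vector $u=(u_{is})_i$ satisfies $F(u)=(y_{js})_j$ by~(\ref{off}). The ball $\|w-u\|\leq2$ contains $0$, and on it the entries of $F'(w)-J$ have modulus at most $16d\theta^2$. The map
$$w\mapsto w-J^{-1}\big(F(w)-(y_{js})_j\big)$$
therefore fixes $u$, and its derivative has norm at most $\Lambda^{O(k)}\eta^{-k}\theta\leq1/2$ on the ball. We iterate it from $0$ as in Section~\ref{fixed}. Since $\|J^{-1}\|\leq\theta^{-2}$, evaluating the map to a given precision requires only $O(\log(1/\theta))$ additional bits of the $z_i$ and $y_{js}$.
\end{proof}

\subsection{The main algorithm}

Let $n\geq3$. The inputs are $n,k,d,B$ and the black box. We fix a large enough absolute integer $c$ and set
$$\Lambda=2^B\Lambda_0,\qquad\eta=\Lambda^{-ck^2},\qquad\theta=\eta^{2k+1}.$$
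The constants hidden in $O(\cdot)$ in the error estimates do not depend on $c$.

\begin{enumerate}
\item Draw $a$ and $b$. Call the black box at the points
$$a,\qquad a-t_jb\quad(1\leq j\leq k),\qquad a-t_jb-\theta e_s\quad(k<j\leq2k,\ 3\leq s\leq n).$$

\item Use $p_0=d$, and the vector
$$E_{2k}(y_1,\ldots,y_k,\ y_{k+1,3},\ldots,y_{2k,3})$$
as an approximation of $(p_1,\ldots,p_{2k})$. Apply Lemma~\ref{prony} to obtain $r$, the $\alpha_i$ and first approximations $\hat z_i$.

\item Define
$$G(w)=E_r\Big(\big(\textstyle\sum_i\alpha_i\varphi(t_jw_i)\big)_{1\leq j\leq r}\Big),\qquad J=\big(\nu\alpha_i\hat z_i^{\,\nu-1}\big)_{1\leq\nu,i\leq r}.$$
Compute $z=(z_1,\ldots,z_r)$ to the required precision by iterating, from $\hat z$, the map
$$\Phi(w)=w-J^{-1}\big(G(w)-E_r(y_1,\ldots,y_r)\big).$$

\item For $s=3,\ldots,n$, compute the $u_{is}$ by Lemma~\ref{shift}.

\item Recover $u_{i1}$ and $u_{i2}$ from the equations $l_i(a)=1$ and $l_i(b)=z_i$. Output the $\alpha_i$ and the $l_i$. The constant $\lambda$ is the answer $f(a)$.
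\end{enumerate}

\begin{theorem}\label{main}
Let $n\geq3$, and let $f\in\cc[x_1,\ldots,x_n]$ be a product of linear forms of degree $d$, with at most $k$ distinct factors and $\sep(f)\geq2^{-B}$. The above algorithm makes $k(n-1)+1$ non-adaptive calls, at points whose coordinates are rationals of bit size $O(k^3(B+\log(nkd)))$.

With probability at least $9/10$, the following holds for all $N$. From the answers, the algorithm computes the exponents exactly and the coefficients of the forms $l_i$ within $2^{-N}$, in time polynomial in $n,k,\log d,B$ and $N$.
\end{theorem}
\begin{proof}
There are $1+k+k(n-2)$ calls, and their size follows from the definition of $\theta$. We show that the algorithm succeeds whenever $(a,b)$ is good and $\Lambda$ is admissible. By Lemma~\ref{good} this has probability at least $9/10$.

Consider Step 2. Since $|\varphi'|\leq2$ on the disc of radius $1/2$, equations~(\ref{on}) and~(\ref{off}) give $|y_{j3}-y_j|\leq4d\theta$. By Lemma~\ref{interp}, the vector computed at this step differs from $(p_1,\ldots,p_{2k})$ by at most
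$$\Lambda^{O(k)}\big(\eta+\eta^{-2k}\theta\big)=\Lambda^{O(k)}\eta .$$
For $c$ large enough Lemma~\ref{prony} applies. It returns the correct $r$ and $\alpha_i$, and $\|\hat z-z\|\leq\delta$ for some $\delta=\Lambda^{O(k^2)}\eta\leq1/(4\Lambda)$.

Step 3 uses only values taken exactly on the line, since $r\leq k$. Hence $\Phi(z)=z$ by~(\ref{on}). The matrix $J$ is a Vandermonde matrix whose nodes are at mutual distances at least $1/(2\Lambda)$, with rows and columns multiplied by positive integers. Thus $\|J^{-1}\|\leq\Lambda^{O(k)}$. By Lemma~\ref{interp},
$$\frac{\partial G_\nu}{\partial w_i}=\alpha_i\big(\nu w_i^{\nu-1}+\rho'_\nu(w_i)\big).$$
On the ball $\|w-z\|\leq\delta$ we therefore have $\|G'(w)-J\|\leq\Lambda^{O(k)}(\delta+\eta)$, and
$$\|\Phi'(w)\|\leq\Lambda^{O(k^2)}\eta\leq1/2 .$$
The map $\Phi$ involves only logarithms near 1 and linear maps with entries of polynomial bit size. By Section~\ref{fixed}, any number of bits of $z$ can be computed in polynomial time.

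At Step 4, Lemma~\ref{shift} applies because $\theta\leq\eta^k\Lambda^{-C'k}$ for $c\geq C'$. At Step 5 we solve $2\times2$ systems whose determinant $a_1b_2-a_2b_1$ has modulus at least $1/(2nM)$. This loses only $O(\log\Lambda)$ bits.
\end{proof}

By Theorem~\ref{lower}, the number of calls is optimal as soon as some product of degree $d$ with $k$ distinct factors has separation greater than $2^{-B}$. This is the case for $k=n\leq d$ and $B\geq1$. The probability of failure can be lowered by increasing $M$, with no additional call.

\subsection{Unknown separation}

If $B$ is not available, we make $2k$ calls exactly on the line. The next lemma shows that their spacing need not depend on the distances between the $z_i$.

\begin{lemma}\label{moments}
Let $(a,b)$ be good and $\eta=\Lambda_0^{-ck^2}$, with $c$ a large enough absolute constant. From $y_1,\ldots,y_{2k-1}$ one can compute $p_1,\ldots,p_{2k-1}$ within $2^{-N}$, in time polynomial in $k$, $\log\Lambda_0$ and $N$.
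\end{lemma}
\begin{proof}
Expanding~(\ref{on}) in series, we obtain
\begin{equation}\label{tail}
(p_1,\ldots,p_{2k-1})=E_{2k-1}\Big(\big(y_j-\sum_{m\geq2k}p_mt_j^m/m\big)_{1\leq j<2k}\Big).
\end{equation}
Suppose that we have Gaussian rationals $P_0,\ldots,P_{2k-1}$ with $|P_m-p_m|\leq\delta$. Initially we take $P_0=d$, the other $P_m$ equal to $0$, and $\delta=d$. It suffices to show how to halve $\delta$.

By linear programming, find a monic polynomial $Q=\sum_{j=0}^kQ_jT^j$ satisfying two conditions. The real and imaginary parts of the $Q_j$ are at most $2^k$ in absolute value, and those of $\sum_jQ_jP_{m+j}$ are at most $2^k\delta$ for $0\leq m<k$. This program is feasible. Indeed, $q=T^{k-r}\prod_i(T-z_i)$ satisfies $\sum_j|q_j|\leq2^k$ and $\sum_jq_jp_{m+j}=0$ for all $m$.

Let $\Gamma=(k+1)2^{k+2}$, so that $\sum_j|Q_j|\leq\Gamma/2$. Define
$$R_m=\sum_jQ_jp_{m+j}=\sum_i\alpha_iQ(z_i)z_i^m .$$
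For $m<k$ we have $|R_m|\leq2^{k+1}\delta+\Gamma\delta/2\leq\Gamma\delta$. The sequence $(R_m)$ satisfies the linear recurrence with characteristic polynomial $q$. By induction, $|R_m|\leq\Gamma^{m+1}\delta$ for all $m$.

Extend the sequence $(P_m)$ to $m\geq2k$ by the recurrence with characteristic polynomial $Q$. For these $m$,
$$P_m-p_m=-R_{m-k}-\sum_{j<k}Q_j\,(P_{m-k+j}-p_{m-k+j}).$$
A second induction gives $|P_m-p_m|\leq\Gamma^{m+1}\delta$.

Now replace $p_m$ by $P_m$ in the right-hand side of~(\ref{tail}). By Lemma~\ref{interp}, the resulting error is at most
$$\Lambda_0^{O(k)}\eta^{1-2k}\sum_{m\geq2k}\Gamma^{m+1}(2k\eta)^m\,\delta\ \leq\ \Lambda_0^{O(k^2)}\eta\,\delta\ \leq\ \delta/4 .$$
Since $|p_mt_j^m|\leq d\,2^{-m}$, we can truncate the series and round the result, using polynomially many terms and bits, at an additional error of at most $\delta/4$.
\end{proof}

\begin{theorem}\label{nosep}
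Let $n\geq2$, and let $f\in\cc[x_1,\ldots,x_n]$ be a product of linear forms of degree $d$ with exactly $k$ distinct factors, where $k$ and $d$ are given. With probability at least $9/10$, two rounds totalling $kn$ calls suffice to compute the exponents and, for every $N$, the forms within $2^{-N}$. The running time is polynomial in $n,k,\log d,\log(1/\sep(f))$ and $N$.
\end{theorem}
\begin{proof}
Assume that $(a,b)$ is good. In the first round we call the black box at the points $a-t_jb$ for $0\leq j<2k$, with $\eta$ as in Lemma~\ref{moments}. That lemma lets us approximate $\det H_k$ with increasing precision, until its modulus is known within a factor of 2.

Let $\sigma$ be the minimum of 1 and of the distances $|z_i-z_j|$ for $i\neq j$. By~(\ref{hankel}),
$$\sigma^{k^2}\leq|\det H_k|\leq d^k2^{k^2}\sigma^2 .$$
By Lemma~\ref{good} and the first inequality, this search takes polynomial time. By the second inequality, it yields an admissible $\Lambda$ of polynomial bit size. Lemmas~\ref{moments} and~\ref{prony} now give the $\alpha_i$, and the $z_i$ to any precision.

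In the second round we take $\theta=\eta^k\Lambda^{-C'k}$ and make the $k(n-2)$ calls needed for Lemma~\ref{shift}. We conclude as in Step 5 of the main algorithm.
\end{proof}

\subsection{Rational inputs}

Let $f\in\qq[x_1,\ldots,x_n]$, and let $g$ be its squarefree part, scaled to a primitive integer polynomial. We say that $f$ is \emph{of type $(k,h)$} if it is a product of linear forms over $\overline\qq$ with at most $k$ distinct factors, and the coefficients of $g$ are at most $2^h$ in absolute value.

We describe the factors exactly by a rational univariate representation in the sense of Rouillier~\cite{Rou}. For each exponent $\beta$ that occurs, and for $1\leq s\leq n$, set
$$q_\beta=\prod_{i:\,\alpha_i=\beta}(T-z_i),\qquad q=\prod_\beta q_\beta,\qquad Q_s=\sum_iu_{is}\prod_{j\neq i}(T-z_j).$$
These polynomials have rational coefficients, since Galois conjugation permutes the normalized forms and preserves their exponents. As $u_{is}=Q_s(z_i)/q'(z_i)$, we have
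\begin{equation}\label{rur}
f(x)=f(a)\prod_\beta\det\Big(\sum_sx_s\,Q_s(C_\beta)\,q'(C_\beta)^{-1}\Big)^{\beta},
\end{equation}
where $C_\beta$ is the companion matrix of $q_\beta$. Diagonalizing the $C_\beta$ displays the linear factors.

\begin{theorem}\label{rational}
Let $n\geq3$, and let $f\in\qq[x_1,\ldots,x_n]$ be nonzero and homogeneous of degree $d$. Given $n,k,d$ and $h$, a randomized algorithm makes $k(n-1)+2$ calls, and either rejects or outputs a factorization~(\ref{rur}). It runs in time polynomial in $n,k,d,h$ and the length of the answers. It outputs an incorrect factorization with probability at most $1/10$. If $f$ is of type $(k,h)$, it outputs a correct one with probability at least $9/10$.

In particular, suppose that $f$ has integer coefficients of known bit size $\tau$. Then $n^2-n+2$ calls and time polynomial in $n,d,\tau$ suffice to decide, with error probability at most $1/10$, whether $f$ is a product of positive powers of $n$ independent forms over $\overline\qq$, and to factor it if so.
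\end{theorem}
\begin{proof}
Suppose that $f$ is of type $(k,h)$ and that $(a,b)$ is good. For $y\in\zz^n$, the polynomial $g(Ta-y)=g(a)\prod_i(T-l_i(y))$ has integer coefficients, so $g(a)l_i(y)$ is an algebraic integer. Let $D=2nM|g(a)|$. Then the $Dz_i$ and the $Du_{is}$ are algebraic integers, and
$$D\leq D_0:=2^{h+1}(nM)^{k+1}.$$

The product $\prod_{i<j}(Dz_i-Dz_j)^2$ is a nonzero rational integer, and $|Dz_i-Dz_j|\leq2D$. It follows that $\Lambda=(2D_0)^{k^2}\Lambda_0$ is admissible. We run the main algorithm with this value of $\Lambda$; the proof of Theorem~\ref{main} shows that it succeeds. The coefficients of the $q_\beta$ and $Q_s$ are rationals with denominators at most $D_0^k$. We recover them from their approximations by continued fractions.

On an arbitrary input we run the same procedure, and reject if it is undefined or exceeds its time bound. We also reject unless $q$ is squarefree and $\sum_\beta\beta\deg q_\beta=d$. The right-hand side of~(\ref{rur}) is then a product of $d$ linear forms. We compare it with $f$ at a random point of $\{1,\ldots,10d\}^n$, which takes one more call. By the Schwartz--Zippel lemma, an incorrect candidate passes with probability at most $1/10$.

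For the last statement take $k=n$ and $h=\tau+2nd$. This value of $h$ is valid by Gelfond's inequality, which gives $\|g\|\leq e^{nd}\|f\|$ for a divisor $g$ of $f$ in $\zz[x_1,\ldots,x_n]$ (see~\cite[Lemma~1.6.11]{BG}). The computed forms are $n$ independent forms if and only if $\deg q=n$ and $Q_1,\ldots,Q_n$ are linearly independent, and this is tested over $\qq$.
\end{proof}

\section{Multiplicative differences}\label{differences}

In this section $K$ is algebraically closed of characteristic 0, and $d\geq n\geq2$. We look for a factorization~(\ref{problem}) with $r=n$ independent forms. No approximation is available in this setting.

We begin with the method of lines of~\cite{Canny,Rojas}, which costs $O(d)$ calls per variable, but we stop it early. Once the forms are known on a large enough subspace, we can find translations which leave many of them invariant, and these let us cancel all factors of $f$ but one. The additive version of this cancellation is a classical tool for sums of ridge functions~\cite{Pinkus}. Random elements are drawn from a finite set $S\subseteq\zz$.

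\subsection{Isolating one factor}

\begin{lemma}\label{isolate}
Let $f=\lambda\prod_{i=1}^nl_i^{\alpha_i}$. Let $V\subseteq K^n$ be a subspace of dimension $m\geq2$ on which any $m$ of the forms are independent, and which contains a known vector $v_1$ with $l_j(v_1)=1$ for all $j$. Suppose that the exponents and the restrictions of the forms to $V$ are known, and let $s=\lceil(n-1)/(m-1)\rceil$.

For any $i$ and any $v\in K^n$, the value $l_i(v)$ can be computed with $2^{s+1}$ calls and a number of operations polynomial in $n$, $d$ and $2^s$. The probability of failure is at most $(n2^{s+1}+d^24^s)/|S|$.
\end{lemma}
\begin{proof}
Split the indices other than $i$ into $s$ blocks of size at most $m-1$. For the $j$-th block, compute $w_j\in V$ such that $l_i(w_j)=1$ and the forms of the block vanish at $w_j$. Define
$$\Delta(x)=\prod_{I\subseteq\{1,\ldots,s\}}f\Big(x+\sum_{j\in I}w_j\Big)^{(-1)^{|I|}}.$$
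A form of the $j$-th block contributes equally to the terms $I$ and $I\cup\{j\}$ for $j\notin I$, so it cancels. The constant $\lambda$ cancels as well. Writing $\alpha=\alpha_i$, we are left with
$$\Delta(x)=R(l_i(x))^\alpha,\qquad R(T)=\prod_{j=0}^s(T+j)^{(-1)^j\binom sj}=\frac{P(T)}{Q(T)},$$
where $P$ and $Q$ are coprime of degree $2^{s-1}$.

Let $u=l_i(v)$. Draw $t,t'\in S$, and evaluate $y=\Delta(v+tv_1)$ and $y'=\Delta(v+t'v_1)$ with $2^{s+1}$ calls. At each point queried, every form equals $t$ or $t'$ plus a constant. Hence $f$ vanishes at one of these points with probability at most $n2^{s+1}/|S|$.

Otherwise $u$ is a root of $P(T+t)^\alpha-yQ(T+t)^\alpha$. This polynomial is nonzero since $P$ and $Q$ are coprime and nonconstant. We compute its roots, of which there are at most $\alpha2^{s-1}$, and keep those roots $u'$ for which $P(u'+t')^\alpha=y'Q(u'+t')^\alpha$. The root $u$ is kept.

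If a root $u'\neq u$ is kept, then $t'$ is a root of
$$P(u'+T)^\alpha Q(u+T)^\alpha-P(u+T)^\alpha Q(u'+T)^\alpha .$$
This polynomial has degree at most $\alpha2^s$. It is nonzero, because otherwise the set $\{0,-1,\ldots,-s\}$ of zeros and poles of $R$ would be invariant under translation by $u'-u$. The candidates $u'$ do not depend on $t'$, so a wrong one is kept with probability at most $d^24^s/|S|$.
\end{proof}

\subsection{The algorithm}

Take $|S|=100\cdot2^nn^3d^4$, and set
$$s_0=\max\Big(1,\big\lfloor\tfrac12\log_2(d/n)\big\rfloor\Big),\qquad m_0=1+\Big\lceil\frac{n-1}{s_0}\Big\rceil\leq n .$$
The algorithm rejects as soon as one of its steps cannot be carried out.

\begin{enumerate}
\item Draw $v_1,\ldots,v_n\in S^n$ and query $f(v_1)$. The forms are normalized by $l_i(v_1)=1$. For any vector $y$, a further $d$ calls then give
$$f(Tv_1-y)=f(v_1)\prod_i(T-l_i(y))^{\alpha_i}$$
by interpolation.

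\item Use $y=v_2$ to compute the set $Z$ of values $z_i=l_i(v_2)$, and their multiplicities $\alpha_i$. Check that $|Z|=n$.

\item For $j=3,\ldots,m_0$, use $y=v_j$ to compute the set $W$ of values $l_i(v_j)$. Find an integer $\gamma$ such that $(z,w)\mapsto z+\gamma w$ is injective on $Z\times W$. Use $y=v_2+\gamma v_j$ to compute the numbers $z_i+\gamma l_i(v_j)$, and read off the pairs $(z_i,l_i(v_j))$.

\item For $m=m_0,\ldots,n-1$, compute $l_1(v_{m+1}),\ldots,l_n(v_{m+1})$ by Lemma~\ref{isolate}, with $V=\mathrm{Span}(v_1,\ldots,v_m)$.

\item Recover the forms from their values at $v_1,\ldots,v_n$. Check that they are independent, test the identity~(\ref{problem}) with $\lambda=f(v_1)$ at a random point of $S^n$, and output the factorization.
\end{enumerate}

\begin{theorem}\label{exact}
Let $f\in K[x_1,\ldots,x_n]$ be homogeneous of degree $d\geq n\geq2$. With error probability at most $1/10$, the above algorithm decides whether $f$ is a product of positive powers of $n$ independent linear forms, and finds this factorization if it exists. It makes
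$$O\Big(d+\frac{dn}{\log(2d/n)}\Big)$$
calls, and polynomially many (in $n$ and $d$) arithmetic operations, equality tests and univariate root computations.
\end{theorem}
\begin{proof}
We first count the calls. Steps 1 to 3 and Step 5 make at most $2dm_0$ of them. If $d<16n$ then $s_0=1$, Step 4 is empty, and the bound is clear. Otherwise $s_0=\Theta(\log(2d/n))$ and $2^{s_0}\leq\sqrt{d/n}$. In this case $2dm_0=O(d+dn/s_0)$. Step 4 applies Lemma~\ref{isolate} at most $n^2$ times, always with $s\leq s_0$. Its number of calls is therefore at most
$$2n^2\sqrt{d/n}=\frac{2dn}{\sqrt{d/n}}=O\Big(\frac{dn}{\log(2d/n)}\Big).$$
The number of operations is polynomial, since $2^{s_0}\leq d$ and at most $|Z|^2|W|^2$ integers $\gamma$ are excluded at Step 3.

An incorrect factorization passes Step 5 with probability at most $d/|S|$. Suppose now that $f$ has the required form. For each nonempty set $I$ of indices, the determinant of $(l_i(v_j))_{i\in I,\,j\leq|I|}$ is a nonzero polynomial of degree $|I|$ in the coordinates of the $v_j$. With probability at least $1-n2^n/|S|$, none of these determinants vanishes. Then $f(v_1)\neq0$, the $z_i$ are distinct, the $v_j$ form a basis, and every subspace $V$ used at Step 4 satisfies the hypothesis of Lemma~\ref{isolate}.

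Steps 2 and 3 are then correct, and Step 4 fails with probability at most $n^2(2nd+d^4)/|S|$. By the choice of $S$, the total probability of error is less than $1/10$.
\end{proof}

\end{document}
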